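# Robust Profit Maximization with Information Discovery and Budget Uncertainty: A Logarithmic Approximation and the Value of Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision-Dependent Information Discovery (DDID) lets a robust decision maker observe $q$ uncertain coefficients before solving a combinatorial problem. We study the version that maximizes non-negative profits. For the budget uncertainty set, we give an $O(\log q)$-approximation that applies to every nominal problem, using polynomially many calls to an exact nominal solver. The ratio is constant when the deviations are within a constant factor of each other. A constant-factor solver suffices when $q$ is at least the budget $\Gamma$. Under the Gap Exponential Time Hypothesis, no polynomial algorithm has ratio $o(\log q)$, even if the nominal solutions are listed in the input. We then determine what observations are worth for arbitrary polytopes contained in the budget set. As $\Gamma$ grows, the worst-case ratio between DDID and its wait-and-see counterpart tends to $1$ if $q\gg\Gamma^2$. It tends to exactly $1/k$ if $\Gamma^{1+1/k}\ll q\ll\Gamma^{1+1/(k-1)}$, for each integer $k\ge2$.

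**Keywords** robust combinatorial optimization, information discovery, approximation algorithms, hardness of approximation.

## 1 Introduction

Some uncertain parameters can be measured before a decision is taken. When measurements are scarce, choosing them is an optimization problem of its own, known as decision-dependent information discovery. Several of its main applications maximize a reward: selecting a best box or an R&D portfolio [19], or placing sensors before routing a collection vehicle [18].

We consider the model of Omer, Poss and Rougier [17], in the maximization form that they use for orienteering. An instance consists of the following.

- $\mathcal Y\subseteq\{0,1\}^n$ is the non-empty feasible set of a nominal problem.
- $\Xi\subseteq[0,1]^n$ is a non-empty polytope of relative losses, given by linear inequalities.
- $f(y,\xi)=\sum_{i}\big(c_i+d_i(1-\xi_i)\big)y_i$ is the profit, where $c,d\in\mathbb Q^n_+$.
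- $q\in[n]$ is the number of coefficients that may be observed.

For $W\subseteq[n]$, let $\Xi(W,\bar\xi)=\{\xi\in\Xi\mid \xi_i=\bar\xi_i,\ i\in W\}$. The problem is

$$z^{\rm DDID}=\max_{|W|\le q}\Phi(W),\qquad \Phi(W)=\min_{\bar\xi\in\Xi}\ \max_{y\in\mathcal Y}\ \min_{\xi\in\Xi(W,\bar\xi)}f(y,\xi).\tag{DDID}$$

Its value is at most the wait-and-see value $z^{\rm WS}=\Phi([n])$. The central case is the budget set of Bertsimas and Sim [4],

$$\Xi^\Gamma=\Big\{\xi\in[0,1]^n\ \Big|\ \sum_i\xi_i\le\Gamma\Big\}.$$

Without observations, the robust problem over $\Xi^\Gamma$ reduces to $n+1$ nominal problems [4]. We ask how much of this reduction survives when the observations must be chosen. We also ask how many observations secure a given fraction of $z^{\rm WS}$.

### 1.1 Literature review

Vayanos et al. [19] approach DDID through $K$-adaptability, and Paradiso et al. [18] give an exact decomposition algorithm. Omer et al. [17] prove that $\Phi$ can be evaluated in polynomial time if the nominal problem is polynomial and $\Xi$ has a constant number of constraints besides bounds. They optimize over $W$ by mixed-integer programming and leave the complexity of that step open. They also note that $z^{\rm DDID}=z^{\rm WS}$ when $q\ge\dim\Xi$. For the budget set, this condition means observing everything.

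Chen, Goerigk and Poss [8] study selection problems with a discrete budget. Chen, German, Omer and Poss [7] answer the question of [17] by proving that the cost version is $\mathcal{NP}$-complete for 2-selection. They also solve 1-selection, and $p$-selection with equal deviations, in polynomial time. These complexity results concern exact optimization. We know of no earlier polynomial algorithm with a guaranteed ratio for (DDID) over a general nominal problem.

We borrow several techniques. Our rounding separates well-covered items from the others, as in the partial covering algorithms of Inamdar and Varadarajan [13] and Chekuri et al. [6]. We use approximate separation as in Jansen [14], and sparsification by sampling as in Althöfer [2]. Our reduction is in the spirit of birthday repetition [1]. Entropy was used to analyze such reductions by Braverman et al. [5].

### 1.2 Contributions and structure of the paper

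Our main result determines the approximability of (DDID) for $\Xi=\Xi^\Gamma$, up to a constant factor and under the Gap Exponential Time Hypothesis (Gap-ETH).

- With an exact nominal solver, a deterministic polynomial algorithm achieves ratio $O(1+\log q)$ for every $\mathcal Y$ (Theorem 4). The ratio is constant if the positive deviations have boundedly many binary orders of magnitude. If $q\ge\Gamma$, a constant-factor solver gives the same bounds.
- Under Gap-ETH, ratio $o(\log q)$ is impossible in polynomial time, even when $\mathcal Y$ is listed explicitly (Theorem 8).

The restriction to $\Xi^\Gamma$ matters. With one weighted knapsack constraint, no finite ratio is possible unless $\mathcal P=\mathcal{NP}$ (Proposition 3).

Our second result holds for every polytope $\Xi\subseteq\Xi^\Gamma$ with $\Gamma\ge1$, whatever its dimension or number of constraints. If $q\ge6\varepsilon^{-3}\Gamma^{1+1/k}$, an exact nominal solver yields a solution of value at least $(1/k-4\varepsilon)z^{\rm WS}$ (Theorem 11). Both the fractions $1/k$ and the exponents $1+1/k$ are best possible (Corollary 13).

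All these guarantees concern non-negative profits. Approximation ratios do not survive a change of sign, and we claim none for cost minimization.

Section 2 gives preliminary results, Section 3 the algorithm, and Section 4 the lower bound. Section 5 compares (DDID) with the wait-and-see problem. The appendix contains the entropy argument used in Section 4.

### 1.3 Notations

We identify binary vectors with subsets of $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. Powers of two may have negative exponents.

A *combination of mass $m$* is a vector $x=\sum_{y\in\mathcal Y}\mu_yy$, given with its coefficients $\mu\ge0$, such that $\sum_y\mu_y\le m$. For an integer $\rho\ge1$, a *$\rho$-oracle* receives weights $u\ge0$ and returns $y\in\mathcal Y$ with $\rho\,u^Ty\ge\max_{y'\in\mathcal Y}u^Ty'$. Each call counts as one step.

Our algorithms return a *plan* $(W,\mathcal Y')$, where $|W|\le q$ and $\mathcal Y'\subseteq\mathcal Y$ is a list. Its value $\Phi(W,\mathcal Y')\le\Phi(W)$ is obtained by restricting $y$ to $\mathcal Y'$ in (DDID). Executing a plan takes one linear program per listed solution.

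We use the ellipsoid method in the following form [11, Chapter 6]. Given a separation routine for a rational linear program, it computes an optimal solution and a basic optimal dual solution in polynomial time. If the program is infeasible, it produces an infeasible system of polynomially many of the returned inequalities.

## 2 Preliminary results

### 2.1 Reformulating $\Phi$

For $v\in\mathbb R^n_+$, linear programming duality gives

$$\operatorname{tail}(v):=\min_{\xi\in\Xi^\Gamma}\sum_iv_i(1-\xi_i)=\max_{a\ge0}\Big\{\sum_i\min\{v_i,a\}-\Gamma a\Big\}.\tag{1}$$

Let $g=\lfloor\Gamma\rfloor+1$. If $\Gamma<n$, the maximum is attained when $a$ is the $g$-th largest entry of $v$.

The next lemma is a probabilistic form of the dual program of [17, Sections 4 and 6.1].

**Lemma 1.** *Let $\Xi=\Xi^\Gamma$. Then $\Phi(W,\mathcal Y')$ is the supremum, over finitely supported random pairs $(\alpha,y)\in\mathbb R_+\times\mathcal Y'$, of*

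$$\mathbb E[c^Ty]+\sum_{i\in W}\min\{d_i\mathbb Ey_i,\mathbb E\alpha\}+\sum_{i\notin W}\mathbb E\big[\min\{d_i,\alpha\}y_i\big]-\Gamma\,\mathbb E\alpha.\tag{2}$$

**Proof.** For $\bar\xi\in[0,1]^W$, define

$$\Lambda(\bar\xi;\alpha,y)=c^Ty+\sum_{i\in W}\big(d_iy_i(1-\bar\xi_i)+\alpha\bar\xi_i\big)+\sum_{i\notin W}\min\{d_i,\alpha\}y_i-\Gamma\alpha.$$

If $\sum_{i\in W}\bar\xi_i\le\Gamma$, then (1), applied with the remaining budget, shows that $\sup_\alpha\Lambda$ is the innermost minimum in (DDID). Otherwise the supremum is infinite. Hence $\Phi(W,\mathcal Y')=\min_{\bar\xi\in[0,1]^W}\sup_{\alpha,y}\Lambda$.

The cube is compact and $\Lambda$ is affine in $\bar\xi$. By the minimax theorem, we may exchange the two operations after randomizing $(\alpha,y)$. Minimizing $\mathbb E\Lambda$ over each $\bar\xi_i$ gives (2). ◀

For $x\in\operatorname{conv}(\mathcal Y)$ and $y\in\mathcal Y$, let $v(W,x,y)$ have entries $d_ix_i$ for $i\in W$ and $d_iy_i$ for $i\notin W$. Define

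$$\Psi=\max\big\{\operatorname{tail}(v(W,x,y))\ \big|\ |W|\le q,\ x\in\operatorname{conv}(\mathcal Y),\ y\in\mathcal Y\big\}.$$

**Lemma 2.** *If $\Xi=\Xi^\Gamma$, then $z^{\rm DDID}\le\max_{y\in\mathcal Y}c^Ty+2\Psi$.*

**Proof.** Consider a pair in (2), and let $x=\mathbb Ey$ and $\bar\alpha=\mathbb E\alpha$. The case $\bar\alpha=0$ is immediate. Otherwise (2) equals $\mathbb E[c^Ty]+\mathbb E\psi_y(\alpha)$, where

$$\psi_y(a)=\frac a{\bar\alpha}\sum_{i\in W}\min\{d_ix_i,\bar\alpha\}+\sum_{i\notin W}\min\{d_i,a\}y_i-\Gamma a.$$

For $a\le\bar\alpha$, the first term is at most $\sum_{i\in W}\min\{d_ix_i,a\}$, so $\psi_y(a)\le\Psi$ by (1). Since $\psi_y$ is concave and vanishes at $0$, we get $\psi_y(a)\le(a/\bar\alpha)\Psi$ for $a\ge\bar\alpha$. Thus $\mathbb E\psi_y(\alpha)\le\Psi\,\mathbb E[1+\alpha/\bar\alpha]=2\Psi$. ◀

### 2.2 A weighted budget cannot be approximated

**Proposition 3.** *Let $c=0$ and $\Xi=\{\xi\in[0,1]^n\mid d^T\xi\le r\}$, and let $\mathcal Y$ consist of the stable sets of a bipartite graph. Unless $\mathcal P=\mathcal{NP}$, no polynomial algorithm finds a feasible $W$ with $\Phi(W)>0$ whenever one exists.*

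**Proof.** We first show that $\Phi(W)>0$ if and only if $\sum_{i\in y\cup W}d_i>r$ for some $y\in\mathcal Y$. If no such $y$ exists, the adversary cancels the profits of $W$ and then those of the chosen solution. Suppose that $y$ exists. If an observed item has positive profit, we select that item alone. Otherwise we select $y$, whose profit the remaining budget cannot cancel.

Now let $(V,E)$ be a graph and $q\ge4$. The items are $V\cup E$, and $\mathcal Y$ consists of the stable sets of the vertex–edge incidence graph. Set $d_e=1$ for edges, $d_v=|E|+1$ for vertices, and $r=(|E|+1)|V|+\binom q2-1$.

The set $y\cup W$ has weight above $r$ exactly when it contains $V$ and at least $\binom q2$ edges. If it contains $V$, every edge of $y$ has both ends in $W$. If $W$ has $p$ vertices, then $y\cup W$ has at most $\binom p2+q-p$ edges, which is less than $\binom q2$ unless $p=q$. Hence $\Phi(W)>0$ if and only if $W$ is a clique with $q$ vertices. ◀

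## 3 Approximating the full problem

Let $\kappa$ be the number of distinct values $\lfloor\log_2d_i\rfloor$ with $d_i>0$, and let

$$L=1+\min\{\log_2q,\kappa\}.$$

**Theorem 4.** *Let $\Xi=\Xi^\Gamma$, and suppose that a $\rho$-oracle is given, where $\rho=1$ or $q\ge\Gamma$. A deterministic polynomial algorithm computes a plan of value at least $z^{\rm DDID}/O(\rho^3L)$.*

Calling the oracle on unit vectors, we find a solution containing each item, and we set $d_i=0$ if none exists. We then round each positive $d_i$ down to a power of two, which changes every profit by a factor of at most two. If $d=0$ or $\Gamma\ge n$, then $\Psi=0$ and one call with weights $c$ suffices by Lemma 2. We exclude these cases below.

The difficulty lies in the term $-\Gamma a$ of (1). If we secure only a constant fraction of the items used by an optimal solution, the adversary may cancel all of them. We therefore preserve their number exactly, and lose only in the profit secured on each.

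### 3.1 Securing a given number of items

Fix powers of two $\tau\le a$, and define

$$B_\tau=\{i\mid d_i\ge\tau\},\qquad D_i=\max\{1,d_i/a\},\qquad N(x)=\sum_{i\in B_\tau}\min\{1,D_ix_i\}.$$

**Lemma 5.** *Given an integer $j$, a polynomial algorithm either finds a combination $x$ of mass $2\rho$ with $N(x)>j-1$, or correctly reports that no combination of mass $2$ has this property.*

**Proof.** We have $N(x)=\min_{u\in[0,1]^{B_\tau}}\sum_{i\in B_\tau}(1-u_i+u_iD_ix_i)$. Apply the ellipsoid method to the system

$$u\in[0,1]^{B_\tau},\qquad\sum_{i\in B_\tau}(1-u_i+2\rho\,u_iD_iy_i)\le j-1,\quad\forall y\in\mathcal Y.$$

At a point $u$ of the cube, call the oracle with weights $u_iD_i$. If the inequality of the returned solution holds, then $u$ certifies that $N(x)\le j-1$ for every combination of mass $2$, and we stop. Otherwise the inequality separates $u$.

If we never stop in this way, we obtain polynomially many solutions whose inequalities have no common point in the cube. By linear programming duality, a convex combination $\bar y$ of them satisfies $N(2\rho\bar y)>j-1$. ◀

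**Lemma 6.** *Let $y\in\mathcal Y$, let $j$ be an integer with $g\le j\le|y\cap B_\tau|+q$, and let $x$ be a combination of mass $2\rho$ with $N(x)>j-1$. One can compute in polynomial time a plan of value at least*

$$\frac{\tau(j-\Gamma)}{9\rho(1+L\tau/a)}.\tag{3}$$

**Proof.** We build a combination $x'$, starting from $2x$, and mark items of $B_\tau$ in three steps.

1. Mark the items with $D_ix_i\ge1/2$. They satisfy $d_ix'_i\ge d_i/D_i=\min\{d_i,a\}\ge\tau$.

2. For each value $D\le q$ taken by the $D_i$, let $U$ be the set of unmarked items of $B_\tau$ with $D_i=D$, and let $\nu=\sum_{i\in U}Dx_i$. We mark at least $\nu$ items of $U$ as follows.

   While fewer than $\nu$ are marked, the others satisfy $\sum Dx_i>\nu/2$, because each term is below $1/2$. Some solution in the support of $x$ therefore contains more than $\nu/(4\rho D)$ of them. Mark these items and add that solution to $x'$, with coefficient $1$ if $D=1$ and $\tau/(Da)$ otherwise. The newly marked items satisfy $d_ix'_i\ge\tau$. The process ends after at most $4\rho D$ additions.

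3. Mark all remaining items with $D_i>q$.

At least $N(x)$ items, hence at least $j$, are now marked. Choose a set $W$ of $\max\{0,j-|y\cap B_\tau|\}\le q$ marked items outside $y$. For each $i\in W$ marked in step 3, add a solution containing $i$ with coefficient $\tau/d_i<\tau/(qa)$.

We now have $d_ix'_i\ge\tau$ for all $i\in W$. At most $L-1$ values of $D$ lie in $[2,q]$, so the coefficients $\mu'$ of $x'$ sum to

$$M\le4\rho+4\rho+4\rho(L-1)\frac\tau a+\frac\tau a.$$

In Lemma 1, take the pair $(\tau,y)$ with probability $1/(1+M)$, and each pair $(0,y')$ with probability $\mu'_{y'}/(1+M)$. Then $\mathbb E\alpha=\tau/(1+M)$, and every item of $W\cup(y\cap B_\tau)$ contributes $\mathbb E\alpha$ to (2). The plan that lists these solutions has value at least $\tau(j-\Gamma)/(1+M)$, which is at least (3). ◀

### 3.2 The algorithm

Let $d_{\min}$ and $d_{\max}$ be the smallest and largest positive deviations. Let $\mathcal G$ be the set of powers of two between $(g-\Gamma)d_{\min}/(4nq^2)$ and $d_{\max}$. Its size is polynomial in the input length. The algorithm generates the following plans, each with a guaranteed value.

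1. Call the oracle with weights $c$. The plan $(\emptyset,\{y\})$ has guarantee $c^Ty$.
2. For each $\tau\in\mathcal G$, call the oracle with weights $\min\{d_i,\tau\}$. By (1), the plan $(\emptyset,\{y\})$ has guarantee $\sum_i\min\{d_i,\tau\}y_i-\Gamma\tau$.
3. For all $\tau\le a$ in $\mathcal G$, obtain $y$ by calling the oracle on the indicator vector of $B_\tau$. For each integer $j$ with $g\le j\le|y\cap B_\tau|+q$, apply Lemma 5. If it returns a combination, apply Lemma 6, with guarantee (3).

The algorithm returns the plan with the largest guarantee, which we denote by $A$.

**Proof of Theorem 4.** Step 1 gives $\max_yc^Ty\le\rho A$. By Lemma 2, it remains to prove $\Psi=O(\rho^3L)A$. Assume that $\Psi>0$ is attained by $v=v(W^*,x^*,y^*)$.

Let $a^*$ be the $g$-th largest entry of $v$, and let $a$ be the power of two in $(a^*/2,a^*]$. By (1) and concavity,

$$\Psi/2\le\sum_i\min\{v_i,a\}-\Gamma a.\tag{4}$$

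We first bound $a$ from below. The vector $v$ has at least $g$ positive entries. Replacing $x^*$ by the average of at most $q$ suitable solutions makes each of them at least $d_{\min}/q$. Hence $na^*\ge\Psi\ge(g-\Gamma)d_{\min}/q$. It follows that $\mathcal G$ contains every power of two between $\min\{a,d_{\min}\}/(2q)$ and $a$.

For $d_i>0$, put $\pi_i=\min\{v_i,a\}/\min\{d_i,a\}$. For $0<\tau\le a$, put $Z(\tau)=\sum_{i\in B_\tau}\pi_i$. Then (4) becomes

$$\Psi/2\le\int_0^a\big(Z(\tau)-\Gamma\big)\,d\tau.\tag{5}$$

We have $\pi_i\le\min\{1,D_i(x^*_i+y^*_i)\}$. Moreover, $\pi_i=0$ outside $W^*\cup y^*$, and $\pi_i=1$ when $v_i\ge a$. Therefore

$$g\le Z(\tau)\le\min\big\{N(x^*+y^*),\ |y^*\cap B_\tau|+q\big\}.\tag{6}$$

Consider step 3 for this $a$ and some $\tau\in\mathcal G$ with $\tau\le a$. Let $j=\min\{\lceil Z(\tau)\rceil,|y\cap B_\tau|+q\}$. If $\rho=1$, then $j=\lceil Z(\tau)\rceil$. If $q\ge\Gamma$, then

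$$\rho\,(|y\cap B_\tau|+q-\Gamma)\ge|y^*\cap B_\tau|+q-\Gamma.$$

In both cases $j-\Gamma\ge(\lceil Z(\tau)\rceil-\Gamma)/\rho>0$. By (6), Lemma 5 returns a combination for this $j$. We obtain

$$\tau\big(\lceil Z(\tau)\rceil-\Gamma\big)\le9\rho^2(1+L\tau/a)A.\tag{7}$$

The positive values $\min\{d_i,a\}$ cut $(0,a]$ into at most $\kappa$ left-open intervals, on each of which $Z$ is constant. Their right endpoints are distinct powers of two, so they sum to at most $2a$. By (7), any $p$ of these intervals contribute at most

$$9\rho^2(p+2L)A\tag{8}$$

to (5). This gives the first bound $\Psi=O(\rho^2(\kappa+L))A$.

For the second bound, we split (5) differently. The intervals on which $Z=g$ contribute at most $a(g-\Gamma)\le18\rho^2LA$, by (7) at $\tau=a$. If other intervals exist, let $\hat\tau$ be their largest right endpoint. Since $\lceil Z(\hat\tau)\rceil-\Gamma\ge1$, inequality (7) gives $\hat\tau\le18\rho^2LA$.

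Let $\tau_0\in\mathcal G$ be the power of two in $(\hat\tau/(2q),\hat\tau/q]$. At most $1+\log_2q$ intervals meet $(\tau_0,\hat\tau]$, and (8) bounds their contribution. Finally, (6) and step 2 give

$$\int_0^{\tau_0}(Z(\tau)-\Gamma)\,d\tau\le\sum_i\min\{d_i,\tau_0\}y_i^*+(q-\Gamma)\tau_0\le\rho A+\big(q+(\rho-1)\Gamma\big)\tau_0.$$

Since $\rho=1$ or $\Gamma\le q$, the right-hand side is at most $\rho A+\rho\hat\tau=O(\rho^3L)A$. Thus $\Psi=O(\rho^3(\log_2q+L))A$. Taking the smaller of the two bounds proves the theorem. ◀

### 3.3 Orienteering problem

In the sensor placement problem of [17, Section 6.3], node profits lie in $[0,U]$ and sum to at least $1$. This is (DDID) with $c=0$, $d_i=U$ and $\Gamma=n-1/U$, so $\kappa=1$. Orienteering between two given nodes of a metric space, with non-negative node profits, has a polynomial constant-factor approximation [3].

**Corollary 7.** *For metric travel times and $q\ge n-1/U$, sensor placement orienteering has a polynomial constant-factor approximation. Given an exact orienteering oracle, a constant factor is achievable for all $q$ and all travel times.*

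## 4 A matching lower bound

Consider the task of distinguishing satisfiable 3-CNF formulas with $k$ clauses from those in which at most $(1-\varepsilon)k$ clauses can be satisfied. Gap-ETH [10, 15] states that, for some $\varepsilon,\eta>0$, this cannot be done in time $O(2^{\eta k})$.

The Exponential Time Hypothesis (ETH) implies, by sparsification [12] and Dinur's quasi-linear PCP theorem [9], that it cannot be done in time $O(2^{k/\log^bk})$ for some $\varepsilon,b>0$. All algorithms in this section are deterministic.

**Theorem 8.** *Consider (DDID) with $\Xi=\Xi^\Gamma$, $c=0$, $\Gamma=q/2$, and $\mathcal Y$ listed in the input. Under Gap-ETH, no polynomial algorithm has ratio $o(\log q)$. Under ETH, there is a constant $C$ such that none has ratio $O(\log q/(\log\log q)^C)$.*

### 4.1 Construction

Fix $\varepsilon$ as above and a sufficiently small $\delta_0=\delta_0(\varepsilon)$. Let $k^{-1/10}\le\delta\le\delta_0$.

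Given a formula, form the usual graph on its $3k$ occurrences of literals. Two occurrences are adjacent if they belong to different clauses and are not contradictory. The clique number $\omega$ is the maximum number of simultaneously satisfiable clauses, so $\omega\ge k/2$. Define

$$r=\lfloor\delta k\rfloor,\qquad K=\lceil\delta^3k\rceil,\qquad J=\{r-K+1,\dots,r\},\qquad Q=\binom kr.$$

The instance is as follows.

- For each $j\in J$ and each $j$-clique, create $n_j=\lceil Q/\binom kj\rceil$ items, called its copies. Each has deviation $\binom kj/\binom rj$.
- For each $r$-clique, create a solution containing all copies of its subsets with size in $J$.
- Set $q=\sum_{j\in J}n_j\binom kj$ and $\Gamma=q/2$.

The construction takes time $2^{O(k\delta\log(1/\delta))}$. We have $KQ\le q\le2KQ$, hence $2^r\le q\le2^k$. Each solution has $\sum_jn_j\binom rj\le\delta q\le q/4$ items.

**Proposition 9.** *If $\omega=k$, then $z^{\rm DDID}\ge q/2$. If $\omega\le(1-\varepsilon)k$, then $z^{\rm DDID}\le288\,q/(\delta^8k)$.*

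In the first case, one distribution over solutions serves all $K$ levels at once. In the second case, the next lemma prevents distant levels from being served together.

**Lemma 10.** *Suppose that $\omega\le(1-\varepsilon)k$. Let $j<j'$ belong to $J$, and let $t=j'-j$. Let $F$ and $F'$ be families of $j$-cliques and $j'$-cliques, of sizes $\varphi\binom kj$ and $\varphi'\binom k{j'}$, with $\varphi,\varphi'\le k$. The number of pairs $(T,T')\in F\times F'$ with $T\subset T'$ is at most*

$$e^{-\delta^5t/2}\,(\varphi+\varphi')\binom k{j'}\binom{j'}t.$$

**Proof.** See Appendix A. ◀

### 4.2 Analysis

**Proof of Proposition 9.** Suppose that a $k$-clique exists. Let $W$ contain the $q$ copies of its subsets with size in $J$. In (2), take $\alpha=1$ and the solution of a uniformly random $r$-subset of the clique. Every $i\in W$ satisfies $d_i\mathbb Ey_i=1$, so $\Phi(W)\ge q-\Gamma=q/2$.

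Suppose now that $\omega\le(1-\varepsilon)k$, and let $\lambda=\delta^5K/72\le k$. Any $x\in\operatorname{conv}(\mathcal Y)$ is the mean solution of a random $r$-clique. Order the vertices of that clique uniformly at random, and let $T_j$ be the set of the first $j$. For a $j$-clique $T$, let $\ell(T)$ be the common value of $d_ix_i$ over its copies. Then

$$\mathbb P(T_j=T)=\ell(T)\Big/\binom kj.$$

Let $F_j$ be the family of $j$-cliques with $\ell(T)\ge1/\lambda$, and write $|F_j|=\varphi_j\binom kj$. Define $X_j=1/(\lambda\ell(T_j))$ if $T_j\in F_j$, and $X_j=0$ otherwise. Then $0\le X_j\le1$ and $\mathbb EX_j=\varphi_j/\lambda$. In particular, $\varphi_j\le k$.

Let $j<j'$ and $t=j'-j$. Given $T_{j'}$, the set $T_j$ is a uniform $j$-subset of it. Bounding $X_j$ by the indicator of $T_j\in F_j$ and applying Lemma 10, we obtain

$$\mathbb E[X_jX_{j'}]\le\frac{|\{(T,T')\in F_j\times F_{j'}\mid T\subset T'\}|}{\lambda\binom k{j'}\binom{j'}t}\le e^{-\delta^5t/2}\,(\mathbb EX_j+\mathbb EX_{j'}).$$

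For $X=\sum_{j\in J}X_j$, it follows that

$$(\mathbb EX)^2\le\mathbb E[X^2]\le\Big(1+4\sum_{t\ge1}e^{-\delta^5t/2}\Big)\mathbb EX\le9\delta^{-5}\,\mathbb EX.$$

Hence $\sum_j\varphi_j\le9\lambda\delta^{-5}=K/8$. The number of items with $d_ix_i\ge1/\lambda$ is therefore $\sum_jn_j|F_j|\le2QK/8\le q/4$.

A solution has at most $q/4$ items. Every vector $v(W,x,y)$ thus has at most $q/2=\Gamma$ entries that reach $1/\lambda$, and at most $2q$ non-zero entries. Cancelling the former shows that $\Psi\le2q/\lambda$. Lemma 2 gives $z^{\rm DDID}\le4q/\lambda\le288\,q/(\delta^8k)$. ◀

**Proof of Theorem 8.** When $\mathcal Y$ is listed, $\Phi(W)$ is the value of a linear program of polynomial size, with one vector $\xi$ per solution. By Proposition 9, a polynomial algorithm with ratio below $\delta^8k/576$ distinguishes the two kinds of formulas in time $2^{O(k\delta\log(1/\delta))}$.

Under Gap-ETH, fix $\delta$ so that this time is $O(2^{\eta k})$. Since $2^r\le q\le2^k$, a ratio $o(\log q)$ is $o(k)$. It lies below $\delta^8k/576$ for large $k$, a contradiction.

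Under ETH, take $\delta=\Theta(\log^{-b-1}k)$, so that the time is $2^{o(k/\log^bk)}$. Now $\log q\le k$ and $\log\log q=\Omega(\log k)$, so $C=8b+9$ gives a contradiction. ◀

## 5 Relationship with the wait-and-see problem

We now allow any polytope $\Xi\subseteq\Xi^\Gamma$, with $\Gamma\ge1$. The guarantee below depends on $\Gamma$, but not on the dimension or the number of constraints of $\Xi$.

### 5.1 A guarantee for every polytope

**Theorem 11.** *Let $\Xi\subseteq\Xi^\Gamma$ with $\Gamma\ge1$, let $k\ge1$ be an integer, and let $0<\varepsilon<1/(4k)$. If*

$$q\ge6\,\varepsilon^{-3}\,\Gamma^{1+1/k},$$

*then some plan has value at least $(1/k-4\varepsilon)z^{\rm WS}$. Given a 1-oracle, such a plan can be computed in deterministic polynomial time.*

**Proof.** Write $z=z^{\rm WS}$, assume $z>0$, and set $a=\varepsilon z/\Gamma$. We construct at most $k$ plans whose values sum to almost $z$.

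By the minimax theorem, $z=\max_{x\in\operatorname{conv}(\mathcal Y)}\min_{\xi\in\Xi}f(x,\xi)$. Let $x^*$ attain the maximum. Since $\Xi\subseteq\Xi^\Gamma$, equation (1) yields

$$\sum_i\min\{d_ix_i,b\}\le z+\Gamma b,\qquad\forall x\in\operatorname{conv}(\mathcal Y),\ b>0.\tag{9}$$

In particular, at most $\Gamma+z/b$ items satisfy $d_ix_i\ge b$. For $b=a$, this number is at most $2\Gamma/\varepsilon$.

We also need a lower bound on plans. If $x\in\operatorname{conv}(\mathcal Y')$ and $b\ge0$, then

$$\Phi(W,\mathcal Y')\ge\min_{\xi\in\Xi}\Big\{c^Tx+\sum_{i\in W}d_i(1-\xi_i)x_i\Big\}+\sum_{i\notin W}\min\{d_i,b\}x_i-\Gamma b.\tag{10}$$

To see this, bound the unobserved profit of each $y$ by (1), and bound the maximum over $\mathcal Y'$ from below by the average that defines $x$.

*A sparse combination.* Let $B=\{i\mid d_ix_i^*\ge a\}$. Take a basic optimal solution of

$$\begin{aligned}\max\quad&c^Tx+\sum_{i\notin B}t_i\\\text{s.t.}\quad&x_i\ge x_i^*,&&i\in B,\\&t_i\le a,\quad t_i\le d_ix_i,&&i\notin B,\\&\textstyle\sum_y\mu_y=1,\quad\mu\ge0,\end{aligned}$$

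where $x$ stands for $\sum_y\mu_yy$, and denote the resulting vector by $x'$. Counting tight constraints shows that the support of $\mu$ has size at most

$$1+|B|+|\{i\notin B\mid d_ix'_i=a\}|\le1+2\Gamma/\varepsilon\le3\Gamma/\varepsilon.$$

The vector $x^*$ is feasible with $t_i=d_ix_i^*$. Applying (1) outside $B$, we get, for all $\xi\in\Xi$,

$$f(x',\xi)\ge f(x^*,\xi)-\Gamma a\ge(1-\varepsilon)z.$$

Let $x$ be the mixture of $x'$, with weight $1-\varepsilon$, and of the uniform average of its support, with weight $\varepsilon$. Then $f(x,\xi)\ge(1-2\varepsilon)z$ on $\Xi$, and every positive $x_i$ is at least $\varepsilon^2/(3\Gamma)$. Write $\ell_i=d_ix_i$ and $\ell(S)=\sum_{i\in S}\ell_i$.

*The first plan.* Let $W_0=\{i\mid\ell_i\ge2z/q\}$. By (9), $|W_0|\le\Gamma+q/2\le q$. Define

$$R=\{i\notin W_0\mid x_i>0,\ d_i>a\}.$$

By (10) with $b=a$, observing $W_0$ and listing the support of $x$ guarantees

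$$A_0=(1-3\varepsilon)z-\ell(R).$$

Each $i\in R$ satisfies $a<d_i<6\Gamma z/(\varepsilon^2q)\le a\Gamma^{1-1/k}$. Hence $R$ is empty if $k=1$. Otherwise it is partitioned by the sets

$$R_h=\{i\in R\mid a\Gamma^{(h-1)/k}<d_i\le a\Gamma^{h/k}\},\qquad h\in[k-1].$$

*The other plans.* Fix $h\in[k-1]$. Draw $m=\lceil\Gamma^{h/k}/\varepsilon\rceil$ solutions independently from the distribution that defines $x$. Let $\hat x$ be their average, and let $v_i=d_i\hat x_i$.

For $i\in R_h$, both $\ell_i$ and $d_i/m$ are at most $\varepsilon a$. Therefore $\mathbb Ev_i=\ell_i$ and $\mathbb E[v_i^2]\le\ell_i^2+\ell_id_i/m\le2\varepsilon a\ell_i$. Since $\min\{v,a\}\ge v-v^2/(4a)$, some outcome satisfies

$$\sum_{i\in R_h}\min\{v_i,a\}\ge\sum_{i\in R_h}\Big(v_i-\frac{v_i^2}{4a}\Big)\ge(1-\varepsilon/2)\,\ell(R_h).\tag{11}$$

For this outcome, let $W_h=\{i\in R_h\mid v_i>0\}$. Each of its items has $\min\{v_i,a\}\ge\varepsilon a/(2\Gamma^{1/k})$, and these terms sum to at most $2z$ by (9). Thus $|W_h|\le4\varepsilon^{-2}\Gamma^{1+1/k}\le q$. By (10) with $b=0$, followed by (1), observing $W_h$ and listing the sample guarantees

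$$A_h=(1-\varepsilon/2)\,\ell(R_h)-\varepsilon z.$$

*The best plan.* The terms involving $\ell$ cancel in the sum

$$(1-\varepsilon/2)A_0+\sum_{h=1}^{k-1}A_h\ge\big(1-(k+3)\varepsilon\big)z>0.$$

The weights add up to at most $k$, so the largest guarantee is at least $(1/k-4\varepsilon)z$.

The two linear programs, for $x^*$ and for $x'$, are solved through their duals. In both cases separation is a nominal problem with non-negative weights. The middle term of (11) is quadratic in $m\le q$ independent draws, so the method of conditional expectations finds a suitable outcome in polynomial time. ◀

### 5.2 Sharpness

**Proposition 12.** *Let $k,q\ge1$ be integers, let $\Gamma\ge2^{k+2}$, and let $\beta=\lfloor(\Gamma/4)^{1/k}\rfloor$. There are instances with $\Xi=\Xi^\Gamma$ in which $z^{\rm WS}$ is arbitrarily close to $k+1$, while*

$$z^{\rm DDID}\le1+\frac{2q}{\Gamma(\beta-1)}.$$

**Proof.** Let $c=0$, and let $\mathcal Y$ consist of $M$ disjoint solutions, with $M$ large. Each contains $\beta^h$ items of deviation $\beta^{-h}$, for $h=0,\dots,k$. The uniform mixture shows that $k+1-\Gamma/M\le z^{\rm WS}\le k+1$.

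Consider a pair in (2). Let $\mu_y$ be the probability of solution $y$, let $\bar\alpha=\mathbb E\alpha$, and let $\eta=\Gamma/(2q)$.

A solution has at most $2\beta^k\le\Gamma/2$ items, so the unobserved items contribute at most $\Gamma\bar\alpha/2$. The observed items with $d_i\mathbb Ey_i\le\eta\bar\alpha$ also contribute at most $\Gamma\bar\alpha/2$. The term $-\Gamma\bar\alpha$ absorbs both amounts.

For the remaining items of a solution $y$, if there are any, let $h$ be the largest index with $\mu_y\beta^{-h}>\eta\bar\alpha$. The items of index $h$ contribute at most $\mu_y$ in total. Fewer than $\beta^h/(\beta-1)$ items have a smaller index, and each contributes at most $\bar\alpha<\mu_y\beta^{-h}/\eta$. Summing over $y$ bounds (2) by $1+1/(\eta(\beta-1))$. ◀

Let $\vartheta(\Gamma,q)$ be the infimum of $z^{\rm DDID}/z^{\rm WS}$ over all instances with $q$ observations, $\Xi\subseteq\Xi^\Gamma$ and $z^{\rm WS}>0$.

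**Corollary 13.** *Let $\Gamma\to\infty$. If $q/\Gamma^2\to\infty$, then $\vartheta(\Gamma,q)\to1$. For each fixed integer $k\ge2$,*

$$\frac q{\Gamma^{1+1/k}}\to\infty\quad\text{and}\quad\frac q{\Gamma^{1+1/(k-1)}}\to0\qquad\Longrightarrow\qquad\vartheta(\Gamma,q)\to\frac1k.$$

**Proof.** Theorem 11 gives the lower bounds. The upper bounds follow from $z^{\rm DDID}\le z^{\rm WS}$ and from Proposition 12 applied with $k-1$. ◀

For example, $\Gamma^{1.6}$ and $\Gamma^{1.9}$ observations both guarantee asymptotically one half of $z^{\rm WS}$, and neither guarantees more. With $\Gamma^{2.1}$ observations, the fraction tends to one.

**Corollary 14.** *For $\Xi=\Xi^\Gamma$ with $\Gamma\ge1$, a 1-oracle yields a polynomial algorithm with ratio $O(1+\log\min\{q,\Gamma\})$.*

**Proof.** If $q\ge6\cdot8^3\,\Gamma^2$, Theorem 11 with $k=1$ and $\varepsilon=1/8$ gives ratio $2$. Otherwise $\log q=O(1+\log\Gamma)$, and Theorem 4 applies. ◀

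▶ **Remark 15.** Theorem 11 has no direct counterpart for costs. When selecting one item out of $n>q$ with costs $\xi\in\Xi^1$, the wait-and-see cost is $1/n$ and the DDID cost is $1/(q+1)$.

## 6 Conclusion

For non-negative profits and budget uncertainty, the reduction of Bertsimas and Sim extends to information discovery with a logarithmic loss. Under Gap-ETH, this loss is unavoidable. For every polytope inside the budget set, a number of observations depending only on $\Gamma$ and the desired accuracy recovers almost all of the wait-and-see profit. Below $\Gamma^2$, the worst-case fraction falls asymptotically through the values $1/2,1/3,\dots$

Our algorithms rely on the ellipsoid method, and we have not tested them numerically. Replacing it with the column generation of [17] is a natural next step. It remains open whether the logarithmic lower bound follows from $\mathcal P\ne\mathcal{NP}$ alone. The behavior of $\vartheta(\Gamma,q)$ at the thresholds $q=\Theta(\Gamma^{1+1/k})$ is also open.

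## A Proofs of Section 4

We keep the notation of Section 4 and assume $\omega\le(1-\varepsilon)k$. Shannon entropy is denoted by $H$. We use the theorem of Motzkin and Straus [16]: two independent, identically distributed vertices are adjacent with probability at most $1-1/\omega$.

### A.1 Adding one vertex

**Lemma 16.** *Let $m\in J$. Let $(T,u)$ be a random pair in which $T$ is an $m$-clique and $u\in T$. Suppose that $H(T)\le\log\binom km+\delta^{5/2}k$, and let $\Delta=\log m-H(u\mid T)$. Then*

$$H\big(u\mid T\setminus\{u\}\big)\le\log(k-m)-\delta^2+\delta^{-3}\Delta.$$

**Proof.** We first treat a uniformly chosen vertex of $T$, and then compare it with $u$.

Let $v_1,\dots,v_m$ be a uniformly random ordering of $T$, and let $h_l=H(v_{l+1}\mid v_1,\dots,v_l)$. Then

$$\sum_{l=0}^{m-1}h_l=H(T)+\log m!,\qquad h_l\ge\log(m-l).$$

By exchangeability, $h_l-h_{l+1}$ is the mutual information between $v_{l+1}$ and $v_{l+2}$ given $v_1,\dots,v_l$. Under this conditioning, the two vertices have the same distribution and are always adjacent. Independent copies would be adjacent with probability at most $1-1/\omega$. Data processing for relative entropy gives

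$$h_l-h_{l+1}\ge-\log(1-1/\omega)\ge1/\omega.$$

Let $p=m-K$. We use $h_l\ge h_p+(p-l)/\omega$ for $l<p$, and $h_l\ge\log(m-l)$ for $l\ge p$. With the assumption on $H(T)$, this yields

$$p\,h_p+\frac{p^2}{2\omega}+\log K!\ \le\ \sum_{l=1}^m\log(k-m+l)+\delta^{5/2}k\ \le\ m\log(k-m)+\frac{m(m+1)}{2(k-m)}+\delta^{5/2}k.$$

For small $\delta_0$, we have $K\log(k-m)-\log K!\le K\log(ek/K)\le\delta^{5/2}k$. Hence

$$p\,\big(h_p-\log(k-m)\big)\le\frac{m(m+1)}{2(k-m)}-\frac{p^2}{2\omega}+2\delta^{5/2}k.$$

Recall that $1/\delta\le\delta k/2\le m\le\delta k$, that $p\ge(1-4\delta^2)m$, and that $1/\omega\ge(1+\varepsilon)/k$. The right-hand side is therefore at most $(-\varepsilon+O(\sqrt\delta))\,m^2/(2k)\le-\varepsilon m^2/(4k)$. Dividing by $p\le m$ gives

$$h_p\le\log(k-m)-\varepsilon\delta/8.\tag{12}$$

Now let $S$ be a uniformly random $p$-subset of $T\setminus\{u\}$. By data processing, $H(u\mid T\setminus\{u\})\le H(u\mid S)$.

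Let $P$ be the law of $(S,u)$, and let $P_0$ be the law of $(\{v_1,\dots,v_p\},v_{p+1})$. The law $P_0$ is what $P$ would be if $u$ were uniform in $T$. The relative entropy of $P$ with respect to $P_0$ is thus at most $\Delta$. By Pinsker's inequality, their total variation distance is at most $\sqrt{\Delta/2}$.

On the $3k$ vertices, define the conditional distribution

$$\widetilde P(u\mid S)=(1-\delta^2)P_0(u\mid S)+\frac{\delta^2}{3k}.$$

Since $P_0(u\mid S)\le1/K$, the function $-\log\widetilde P$ takes its values in an interval of length at most $w=\log(3/\delta^5)$. Gibbs' inequality gives

$$H(u\mid S)\le\mathbb E_P[-\log\widetilde P]\le\mathbb E_{P_0}[-\log\widetilde P]+w\sqrt{\Delta/2}\le h_p+2\delta^2+w\sqrt{\Delta/2}.$$

Finally, $w\sqrt{\Delta/2}\le\delta^2+w^2\Delta/(8\delta^2)\le\delta^2+\delta^{-3}\Delta$ for small $\delta_0$. The lemma follows from (12) when $\delta_0\le\varepsilon/32$. ◀

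### A.2 Proof of Lemma 10

Write the number of pairs as $\sigma(\varphi+\varphi')\binom k{j'}\binom{j'}t$, and assume $\sigma>0$. Choose a pair $(T,T')$ uniformly among them. We have $H(T)\le\log|F|$ and $H(T')\le\log|F'|$. Since $\binom k{j'}\binom{j'}t=\binom kj\binom{k-j}t$, it follows that

$$H(T'\mid T)\ge\log\sigma+\log\binom{k-j}t,\qquad H(T\mid T')\ge\log\sigma+\log\binom{j'}t.$$

Order $T'\setminus T$ uniformly at random as $u_1,\dots,u_t$, and let $T^l=T\cup\{u_1,\dots,u_l\}$. The chain rule gives

$$\sum_{l=1}^tH(u_l\mid T^{l-1})\ge H(u_1,\dots,u_t\mid T)=H(T'\mid T)+\log t!\ge\log\sigma+\sum_{l=1}^t\log(k-j-l).\tag{13}$$

Revealing the same vertices in reverse order, starting from $T'$, gives

$$\sum_{l=1}^tH(u_l\mid T^l)\ge H(T\mid T')+\log t!\ge\log\sigma+\sum_{l=1}^t\log(j+l).\tag{14}$$

Let $m=j+l$. The clique $T^l$ is an $m$-subset of a member of $F'$, so it takes at most

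$$k\binom k{j'}\binom{j'}m=k\binom km\binom{k-m}{j'-m}\le k\binom km\binom kK$$

values. For small $\delta_0$, we have $\log k+K\log(ek/K)\le\delta^{5/2}k$, because $\delta^3k\ge k^{7/10}$. Lemma 16 therefore applies to every pair $(T^l,u_l)$.

By (14), the corresponding values of $\Delta$ sum to at most $-\log\sigma$. Summing the inequalities of Lemma 16 and using (13), we obtain

$$\log\sigma\le-\delta^2t-\delta^{-3}\log\sigma.$$

Hence $\log\sigma\le-\delta^5t/2$. ◀
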